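# Optimal Memory Updating for Macro-AUC in Multi-Label Continual Learning: A Sixth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Replay methods for Multi-Label Continual Learning (MLCL) differ mainly in how they update their memory, and no updating rule is known to be close to optimal. We solve this problem for Macro-AUC, up to absolute constants, in a model where the memory must be written before the final representation is known. We propose the Proportionally Fair Reservoir (PFR), a one-pass rule that looks only at labels. On every stream with at most $c$ positive labels per example, its worst-case regret is within a factor $O(c^{1/6})$ of that of the best memory of equal size built from all the data at once. We prove that the sixth root is unavoidable, already for two tasks, whether the learner stores examples, parameters or a generative model. The proof uses a simulation theorem that turns every bounded-memory continual learner into a replay rule of nearly the same size. We also give a formula for the optimal offline regret of every label matrix, and show that a constant factor is achievable in the class-incremental setting.

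## 1 Introduction

A continual learner meets its data one task at a time and can keep little of it. A standard protection against forgetting is replay, in which a small buffer of old examples is reused whenever the model changes (Rebuffi et al. 2017; Chaudhry et al. 2019). The performance of such a learner depends on which examples it keeps.

In Multi-Label Continual Learning (MLCL), this choice is made under heavy imbalance. A natural measure is then Macro-AUC, which treats rare and common labels alike. Its generalization bounds are governed by the number of minority examples of each label (Wu, Li, and Yin 2023).

The memory-updating rules designed for such streams pull in different directions. Class-balancing rules over-represent rare labels (Chrysakis and Moens 2020; Kim, Jeong, and Kim 2020; Liang and Li 2022). Weight Retain Updating (WRU), proposed by Zhang et al. (2025) together with a generalization bound for MLCL, preserves the ratio of positives to negatives and stores the original counts. To our knowledge, none of these rules has been compared with the best possible use of the memory.

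Multiple labels make this comparison difficult. A stored example serves all its labels at once, so a good buffer favors examples that many labels need. But which labels will be in need depends on data that have not yet arrived, and an evicted example cannot be recovered. *How close can a continual learner come to the best memory chosen in hindsight, and by which rule?*

We answer both questions. The optimal rule gives the positives and the negatives of each label an equal budget and lets them share the cost of common examples. Under this rule the probability of keeping an old example never increases, so the rule can run on a stream.

We make three contributions.

1. We propose the Proportionally Fair Reservoir (PFR). It is $O(c^{1/6})$-competitive, where $c$ bounds the number of positive labels of an example.
2. We prove a matching lower bound for all bounded-memory learners. For this we show that replay can simulate any of them.
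3. We determine the optimal offline regret of every label matrix, and attain it up to a constant in class-incremental learning.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $[\![\cdot]\!]$ for an indicator, and $p(A)=\sum_{i\in A}p_i$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 2.1 Problem Setup

**Streams.** A stream has at most $n$ examples $(x_i,\mathbf y_i)$. Here $x_i\in\mathcal X=\{0,1\}^D$ and $\mathbf y_i\in\{0,1,*\}^K$, where $*$ marks a missing annotation. Each $\mathbf y_i$ has at most $c\in[K]$ ones. The stream is cut into consecutive tasks $\mathcal T^1,\mathcal T^2,\dots$, which may be single examples. The label matrix $\mathbf Y$ and the cuts are arbitrary. They are fixed in advance and revealed task by task. The inputs are independent, with $x_i\sim P_i$.

Let $\mathbb D_k^+$ and $\mathbb D_k^-$ index the positives and negatives of label $k$ seen so far. We call these $2K$ sets *groups*, and sums over $A$ range over all groups. Put $P_A=|A|^{-1}\sum_{i\in A}P_i$.

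**Representation Drift.** Old data are needed because later training changes the representation. We model this by a *query*. After some task, the learner receives a backbone $\phi=(\phi_1,\dots,\phi_K)$, with $\phi_k:\mathcal X\to\mathbb R^v$, and must return linear heads $\widehat w_1,\dots,\widehat w_K\in\mathbb R^v$. The maps $\phi_k$ may coincide. An *environment* consists of the laws $P_i$ and the backbone. It is fixed before the inputs and the learner's coins are drawn.

**Learners.** A *learner with $b$ bits* keeps a state $M^t\in\{0,1\}^b$, computed from $M^{t-1}$ and the inputs of $\mathcal T^t$. It answers a query from $M^t$ and $\phi$. It may always consult its coins and the labels seen so far, which are not charged to the memory. An *offline* learner receives the whole stream as one task.

**Replay Rules.** A *replay rule with $m$ slots* stores the inputs indexed by $S^t\subseteq S^{t-1}\cup\mathcal T^t$, where $|S^t|\le m$. The set $S^t$ depends only on the coins and the labels seen so far. Such a rule is a learner with $mD$ bits.

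**Assumption 1.**

1. Every group is nonempty at the time of the query.
2. $m\ge12\ln n$.
3. $D\ge C_0(K\log(2v)+\log n)$ for a sufficiently large absolute constant $C_0$.

Item 3 says that an input is long compared with its annotation. It is used only in lower bounds.

### 2.2 Evaluation Measure

One minus the AUC of a head $w$ for label $k$ is
$$R_k(w)=\Pr_{x\sim P_{\mathbb D_k^+},\ x'\sim P_{\mathbb D_k^-}}\big[\langle w,\phi_k(x)\rangle\le\langle w,\phi_k(x')\rangle\big].$$
Put $\mathrm{reg}_k=R_k(\widehat w_k)-\min_wR_k(w)$. The Macro-AUC regret of a learner $\mathcal A$ on $\mathbf Y$ is
$$\mathrm{Reg}(\mathcal A,\mathbf Y)=\sup_{\text{environments}}\ \frac1K\sum_{k=1}^K\mathbb E\,\mathrm{reg}_k .$$
Let $\mathrm{OPT}(\mathbf Y)$ be its infimum over offline learners with $mD$ bits. The *competitive ratio* of a learner with $mD$ bits is $\sup_{\mathbf Y}\mathrm{Reg}(\mathcal A,\mathbf Y)/\mathrm{OPT}(\mathbf Y)$.

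## 3 Method

We first describe how to fit heads on a sampled memory, and then how to sample it.

### 3.1 Smoothed Reweighted Risk

Suppose that example $i$ is in the buffer $S$ with probability $p_i$, independently of the others. The weights $1/p_i$ have a large variance when some $p_i$ are small. We therefore give each group a *level* $u_A>0$ and set
$$\omega_{Ai}=\frac1{p_i+v/u_A},\qquad s_{Ai}=1-p_i\omega_{Ai}=\frac v{v+u_Ap_i},\qquad Z_A=\sum_{i\in A}s_{Ai}.\tag{1}$$
Thus $Z_A$ is the expected mass of $A$ that the weighted buffer misses. The level is *calibrated* if $u_A/4\le Z_A\le u_A$, which balances bias against noise. With $A=\mathbb D_k^+$ and $A'=\mathbb D_k^-$, the head of label $k$ is
$$\widehat w_k\in\arg\min_w\sum_{i\in S\cap A}\ \sum_{j\in S\cap A'}\omega_{Ai}\,\omega_{A'j}\,[\![\langle w,\phi_k(x_i)\rangle\le\langle w,\phi_k(x_j)\rangle]\!].\tag{2}$$

### 3.2 Proportionally Fair Reservoir for Memory

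Let $\kappa=m/(4Kv)$. Group $A$ offers to pay the fraction $\kappa s_{Ai}^2$ of the cost of storing its member $i$. The offer falls as $p_i$ grows, and we take the largest probability that the offers cover:
$$p_i=\max\Big\{p\in[0,1]:\ \kappa\sum_{A\ni i}\Big(\frac v{v+u_Ap}\Big)^2\ge1\Big\},\qquad\max\emptyset=0.\tag{3}$$
Raising a level can only lower these probabilities. Algorithm 1 only raises levels, so it never needs an example that it has evicted.

> **Algorithm 1: Proportionally Fair Reservoir (PFR)**
>
> **Input:** memory size $m$, head dimension $v$, number of labels $K$.
>
> Start with $S=\emptyset$ and $u_A=1$ for all groups. For each arriving example $i$:
>
> 1. Add $i$ to its groups and to $S$. Draw a priority $\zeta_i$ uniformly from $[0,1)$.
> 2. While some group has $Z_A>u_A$, double $u_A$. Throughout, $p$ and $Z$ are given by (3) and (1).
> 3. Evict every $j\in S$ with $\zeta_j\ge p_j$.
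> 4. If $|S|>m$, empty $S$ and store nothing further.
>
> **On a query:** return the heads (2).

There are at most $2K\lceil\log_2n\rceil$ doublings over the whole stream. To compute $Z_A$, it suffices to keep one counter for each distinct label vector.

## 4 Theoretical Analyses

Assumption 1 is in force throughout. For $p\in[0,1]^n$, define the *resolution* of a group and its average over groups:
$$\rho_A(p)=\frac1{|A|}\max\Big\{\beta(A):\ \beta\in[0,1]^A,\ \sum_{i\in A}p_i\beta_i^2\le v\Big\},\qquad\Phi(p)=\frac1{2K}\sum_A\rho_A(p).\tag{4}$$
If $p$ is constant on $A$, then $\rho_A(p)=\min\{1,\sqrt{v/p(A)}\}$. Call $q\in[0,1]^n$ *affordable* if $\sum_iq_i\le m$, and let $\Phi^*$ be the minimum of $\Phi$ over affordable vectors.

**For offline learners.**

**Theorem 1 (Optimal offline regret, full proof in Appendix D).** *For every label matrix, $\mathrm{OPT}(\mathbf Y)\asymp\Phi^*$.*

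When $m\ge n$, this equals $\frac1{2K}\sum_A\min\{1,\sqrt{v/|A|}\}$ up to constants. That is the dependence on imbalance found by Wu, Li, and Yin (2023).

**For PFR.** Put
$$B=\min\Big\{1,\sqrt{\frac{vK}m}\Big\},\qquad\chi=\max\Big\{1,\ c\cdot\min\Big\{1,\frac m{vK}\Big\}\Big\}.$$
The quantity $B$ is the order of the regret when each label gets its own $m/K$ slots and data are plentiful. We always have $\chi\le c$, with equality when $m\ge vK$.

**Theorem 2 (Learning guarantee of PFR, full proof in Appendix B).** *At the time of any query, the probabilities $p$ of PFR satisfy*
$$\frac1{2K}\sum_A\Big(\frac{\rho_A(p)}{\rho_A(q)}\Big)^2\le256\qquad\text{for every affordable }q.\tag{5}$$
*Moreover,*
$$\mathrm{Reg}(\mathrm{PFR},\mathbf Y)\ \lesssim\ \mathrm{OPT}(\mathbf Y)+\mathrm{OPT}(\mathbf Y)^{2/3}B^{1/3}\ \lesssim\ \chi^{1/6}\,\mathrm{OPT}(\mathbf Y).$$

**For arbitrary continual learners.** A general learner may inspect its inputs and encode them jointly. The next theorem shows that this brings almost no worst-case gain, for any objective.

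**Theorem 3 (Simulation by replay, full proof in Appendix C).** *Let $\mathcal Z$ be a set of $2^L$ possible values of $\phi$. Let $0<\delta<1$, and suppose that*
$$\Gamma:=L+7\log_2(n/\delta)+11<D.$$
*For every learner $\mathcal A$ with $b$ bits there is a replay rule $\mathcal R$ with $\lfloor b/(D-\Gamma)\rfloor$ slots that sees the environment only through the features $\phi(x_i)$ of its stored examples, and has the following property.*

*For all laws $Q_1,\dots,Q_n$ on $\mathcal Z$ there is a random environment such that:*

1. *in each of its realizations, $\phi(x_i)\sim Q_i$, and $P_i=P_j$ whenever $Q_i=Q_j$;*
2. *on every label stream and after every task, the output of $\mathcal A$ in this environment is within total variation distance $\delta$ of the output of $\mathcal R$ on features with laws $Q_i$.*

**Theorem 4 (Lower bound for all continual learners, full proof in Appendix D).** *Let $\chi\ge8$, $n\ge201Km^2$ and $\chi^{-1/3}\le\eta\le1/2$. For every learner $\mathcal A$ with $mD$ bits there is a fully annotated two-task stream, with at most $c$ positive labels per example, on which*
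$$\mathrm{OPT}(\mathbf Y)\lesssim\eta^{3/2}B\qquad\text{and}\qquad\mathrm{Reg}(\mathcal A,\mathbf Y)\ge\eta B/120.$$
*The lower bound holds even if all the $\phi_k$ coincide and $P_i$ depends only on $\mathbf y_i$.*

Take $\eta=\chi^{-1/3}$, and note that a competitive ratio is always at least 1. Theorems 2 and 4 then show that **the optimal competitive ratio is $\Theta(\chi^{1/6})$** on sufficiently long streams.

**For class-incremental learning.** In the setting of Zhang et al. (2025), tasks have disjoint label sets, and each example is annotated only on the labels of its own task. Macro-AUC is averaged over the labels seen so far.

**Theorem 5 (Class-incremental learning, full proof in Appendix E).** *In this setting, some replay rule with $m$ slots has $\mathrm{Reg}\lesssim\mathrm{OPT}$ after every task.*

**Remark.** **(1) The exponent $2/3$ is exact.** If $m\le vK$, then $B=1$. An offline regret $\varepsilon$ then becomes a continual regret of order $\varepsilon^{2/3}$ in the worst case.

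**(2) The gap has two causes.** It is a constant when $c=1$, and also when each label belongs to a single task. It needs labels that both overlap and recur.

**(3) Preserving ratios is not enough.** Let $\tau_k$ be the minority fraction of label $k$. A rule that preserves ratios, as uniform reservoir sampling and WRU aim to do, keeps $O(m\tau_k)$ minority examples in expectation. Its regret is then $\gtrsim\frac1K\sum_k\min\{1,\sqrt{v/(m\tau_k)}\}$, whatever loss, margins or stored counts it uses (Appendix F). For $K=1$, $\tau_1=v/m$ and a long stream, this is a constant, while PFR achieves $O(\sqrt{v/m})$.

**(4) The same rule is optimal for other averages.** For the $r$-th power mean of the per-label regrets, $1\le r\le\infty$, the optimal ratio is $\Theta(\chi^{r/(2r+4)})$. PFR attains it for all $r$ at once (Appendix F).

**(5) The backbone may be trained on the buffer.** After a small change to PFR, selecting the backbone from a finite family costs one additive term, shared by all labels (Appendix F).

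## 5 Related Work

**Continual Learning.** Knoblauch, Husain, and Diethe (2020) and Chen, Papadimitriou, and Peng (2022) prove that continual learning needs large memory in the worst case. Xu (2026) studies the number of bits needed for regression updates when the query arrives after compression. Our comparison is of a different kind: it is made separately for every label stream, against an offline memory of the same size.

Theorem 3 builds on presampling (Unruh 2007; Coretti et al. 2018), and its proof uses the density-restoring partition of Göös, Pitassi, and Watson (2017). Its single-task case is in essence known from Dinur et al. (2023) and Guan, Wichs, and Zhandry (2023). They show that compressing many keys exposes only about as many of them as fit in the memory. What we add is consistency over time. The exposed sets are chosen causally, an evicted example is never exposed again, and the loss in size does not accumulate over tasks.

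**Multi-Label Continual Learning and Stream Sampling.** The updating rules cited in the introduction modify or replace reservoir sampling (Vitter 1985). Nguyen et al. (2018) prove a gap between streaming and offline sampling for disjoint strata whose variances must be learned. Cohen (2015) builds one sample that meets separate guarantees for several objectives. The two-phase form of our hard stream resembles lower bounds for streaming set cover (Emek and Rosén 2014).

PFR combines several classical ideas. Inequality (5) is a form of proportional fairness (Kelly 1997), applied to shared goods as in Fain, Goel, and Munagala (2016). Equation (3) is a smoothed relative of the equation for $\ell_1$ Lewis weights, which also decrease when rows are added (Cohen and Peng 2015). The weights (1) are implicit-exploration weights (Kocák et al. 2014). The priorities are permanent random numbers (Brewer, Early, and Joyce 1972).

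## 6 Conclusion and Discussion

We have determined how much Macro-AUC a continual learner must lose against the best memory chosen in hindsight, and have given a rule that loses no more.

The results are minimax over environments, so they do not rule out gains from compressing structured inputs or from knowing the future backbone. The lower bound in Theorem 1 allows a separate feature map for each label, although that in Theorem 4 does not need this. Label counts are not charged to the memory. We do not address the computational cost of (2), and we report no experiments.

---

# Appendix

## A Learning from a Sampled Memory

**Lemma 1 (Properties of the resolution).** *Let $p\in[0,1]^n$ and let $A$ be a nonempty group.*

*(a) $\rho_A$ is nonincreasing in $p$, and $\rho_A(p/\lambda)\le\sqrt\lambda\,\rho_A(p)$ for $\lambda\ge1$.*

*(b) $\rho_A(p)\ge\min\{1,\sqrt{v/p(A)}\}\ge\min\{1,\sqrt{v/|A|}\}\ge n^{-1/2}$.*

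*(c) For every $A'\subseteq A$, $\ |A|\rho_A(p)\le|A\setminus A'|+\big(v\sum_{i\in A'}1/p_i\big)^{1/2}$.*

*(d) A calibrated level exists, and every calibrated level satisfies*
$$\sum_{i\in A}p_is_{Ai}^2\le v,\qquad\sum_{i\in A}p_i\omega_{Ai}^2\le\frac{u_A^2}v,\qquad\frac{u_A}4\le|A|\rho_A(p)\le2u_A.$$

*Proof.* For (a), if $\beta$ is feasible in (4) for $p/\lambda$, then $\beta/\sqrt\lambda$ is feasible for $p$. For (b), take $\beta$ constant. Part (c) is the Cauchy–Schwarz inequality.

For (d), drop the index $A$. The ratio $Z/u$ decreases continuously from $\infty$ to $0$ as $u$ grows, so a calibrated level exists. Since $\omega_i=us_i/v$ and $p_i\omega_i\le1$,
$$\sum_ip_is_i^2\le\frac vuZ\le v,\qquad\sum_ip_i\omega_i^2\le\frac uvZ\le\frac{u^2}v.$$
Hence $s$ is feasible in (4), and $|A|\rho_A(p)\ge Z\ge u/4$. Conversely, every feasible $\beta$ satisfies
$$\beta(A)=\sum_i\beta_is_i+\sum_ip_i\beta_i\omega_i\le Z+\sqrt v\cdot\frac u{\sqrt v}\le2u.\qquad\square$$

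We use one standard fact. If $\mathcal H$ has VC dimension at most $v+1$ and the $\sigma_i$ are independent random signs, then for all points $x_i$ and reals $\omega_i$,
$$\mathbb E\sup_{H\in\mathcal H}\Big|\sum_i\sigma_i\omega_i[\![x_i\in H]\!]\Big|\lesssim\Big(v\sum_i\omega_i^2\Big)^{1/2}.\tag{6}$$
This is Dudley's entropy bound combined with the uniform covering bound for VC classes (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.4).

**Lemma 2 (Upper bound for a sampled memory).** *Suppose that the probabilities $p_i$ depend only on the labels seen so far, never increase once assigned, and always sum to at most $m/2$. Maintain $S$ by steps 1, 3 and 4 of Algorithm 1. With calibrated levels, the heads (2) satisfy*
$$\mathbb E\,\mathrm{reg}_k\lesssim\rho_{\mathbb D_k^+}(p)+\rho_{\mathbb D_k^-}(p)\qquad\text{for every }k.$$

*Proof.* Without step 4, the indicators $\xi_i=[\![i\in S]\!]=[\![\zeta_i<p_i]\!]$ are independent with means $p_i$. By Chernoff's bound, step 4 is ever triggered with probability at most $ne^{-m/6}\le1/n$. Lemma 1(b) lets us absorb this term.

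For a group $A$ of label $k$, define
$$\widehat P_A=\frac1{|A|}\sum_{i\in A}\xi_i\omega_{Ai}\delta_{x_i},\qquad\Delta_A=\sup_H|\widehat P_A(H)-P_A(H)|.$$
Here $H$ ranges over the sets $\{x:\langle w,\phi_k(x)\rangle\le a\}$. They form a class of VC dimension at most $v+1$ that includes $\mathcal X$. The bias of $\widehat P_A(H)$ is at most $Z_A/|A|$. Symmetrization, (6) and Lemma 1(d) give
$$\mathbb E\Delta_A\lesssim\frac1{|A|}\Big(Z_A+\Big(v\sum_{i\in A}p_i\omega_{Ai}^2\Big)^{1/2}\Big)\le\frac{2u_A}{|A|}\le8\rho_A(p).$$

Normalizing $\widehat P_A$ to a probability measure does not change (2), and increases its error to at most $2\Delta_A$. With either argument fixed, the pairwise loss is the indicator of a set $H$. So the normalized objective is uniformly within $2\Delta_{\mathbb D_k^+}+2\Delta_{\mathbb D_k^-}$ of $R_k$, and
$$\mathrm{reg}_k\le4\big(\Delta_{\mathbb D_k^+}+\Delta_{\mathbb D_k^-}\big).\tag{7}$$
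If $\widehat P_A=0$, then $\Delta_A=1$ and (7) is trivial. $\square$

**Lemma 3 (Lower bound for a sampled memory).** *Let $S$ be a random set with $p_i=\Pr[i\in S]$. Let $A$ be a group of label $k$, and let $\beta$ be feasible in (4). Draw $\theta$ uniformly from $\{\pm1\}^v$. Independently for $i\in A$, let $\phi_k(x_i)=\epsilon e_j$, where $j$ is uniform in $[v]$, $\epsilon\in\{\pm1\}$ and $\mathbb E[\epsilon\mid j]=\theta_j\beta_i/4$. On the other group of label $k$, let $\phi_k(x_i)=0$.*

*Suppose that $\widehat w_k$ is computed from these features for $i\in S\cap A$ and from side information. Suppose that the side information, which includes $S$, is independent of $\theta$ and of the features $(\phi_k(x_i))_{i\in A}$. Then*
$$\mathbb E\,\mathrm{reg}_k\ge\frac{\beta(A)}{12|A|}.$$

*Proof.* Assume $A=\mathbb D_k^+$; in the other case replace $w$ by $-w$. Put $\bar\beta=\beta(A)/|A|$. Given $j$, the loss of $w$ is $\frac12-\bar\beta/8$ if $w_j\theta_j>0$, and at least $\frac12+\bar\beta/8$ otherwise. Hence
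$$\mathrm{reg}_k\ge\frac{\bar\beta}{4v}\,\#\{j:\widehat w_{kj}\theta_j\le0\}.$$
Flipping $\theta_j$ changes the law of the observations by a Kullback–Leibler divergence of
$$\frac1v\sum_{i\in A}p_i\,\frac{\beta_i}4\ln\frac{1+\beta_i/4}{1-\beta_i/4}\le\frac3{16v}\sum_{i\in A}p_i\beta_i^2\le\frac3{16}.$$
By Pinsker's inequality, the total variation distance is below $1/3$. Each event $\widehat w_{kj}\theta_j\le0$ therefore has probability at least $1/3$. $\square$

## B Proof of Theorem 2

**Calibration.** We claim that $Z_A\ge u_A/4$ for every nonempty group at all times.

When $A$ receives its first member, $u_A=1$ and $Z_A\ge v/(v+1)\ge1/2$. New examples increase $Z_A$. Doubling another level lowers $p$, which can only increase $Z_A$. Doubling $u_A$ also lowers $p$, so it reduces each $s_{Ai}$ by a factor of at most 2. Since $Z_A>u_A$ before the doubling, the claim holds after it.

A level is doubled only when it is below $|A|\le n$. So step 2 terminates, and it leaves all nonempty groups calibrated.

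**Memory size.** By (3) and continuity,
$$p_i>0\ \Rightarrow\ \kappa\sum_{A\ni i}s_{Ai}^2\ge1,\qquad\qquad p_i<1\ \Rightarrow\ \kappa\sum_{A\ni i}s_{Ai}^2\le1.\tag{8}$$
The first implication and Lemma 1(d) give
$$\sum_ip_i\le\kappa\sum_A\sum_{i\in A}p_is_{Ai}^2\le2K\kappa v=m/2.$$
Thus Lemma 2 applies, and $\mathrm{Reg}(\mathrm{PFR},\mathbf Y)\lesssim\Phi(p)$.

**Fairness.** Fix an affordable $q$, and put $E_A=v^{-1}\sum_{i\in A}q_is_{Ai}^2$. For examples with $p_i<1$, use the second implication in (8). For the others, use $q_i\le p_i$ and Lemma 1(d). This gives
$$\sum_AE_A\le\frac m{\kappa v}+2K=6K.$$
The vector $(s_{Ai}/\sqrt{1+E_A})_{i\in A}$ is feasible for $\rho_A(q)$. Therefore
$$|A|\rho_A(q)\ge\frac{u_A}{4\sqrt{1+E_A}}\ge\frac{|A|\rho_A(p)}{8\sqrt{1+E_A}}.$$
So $\lambda_A:=\rho_A(p)/\rho_A(q)$ satisfies $\lambda_A^2\le64(1+E_A)$. Averaging proves (5).

**A guarantee for each group.** If $p_i<1$, then $s_{Ai}\le\kappa^{-1/2}$ by (8). If $p_i=1$, then $s_{Ai}\le v/u_A$. Hence $u_A/4\le|A|\max\{\kappa^{-1/2},v/u_A\}$, and Lemma 1(d) gives
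$$\rho_A(p)\le\max\big\{16\sqrt{vK/m},\ 4\sqrt{v/|A|}\big\}.$$
Together with $\rho_A\le1$ and Lemma 1(b), this yields
$$\rho_A(p)\le\max\{16B,\ 4\rho_A(q)\}.\tag{9}$$

**Combining the bounds.** If $\lambda_A>4$, then (9) implies $\rho_A(p)\le(\lambda_A\rho_A(q))^{2/3}(16B)^{1/3}$. Apply Hölder's inequality with exponents $3$ and $3/2$, use (5), and take $q$ optimal:
$$\Phi(p)\le4\Phi^*+16\,(\Phi^*)^{2/3}B^{1/3}.$$

Finally, $\sum_kq(\mathbb D_k^+)\le cm$. So at least half of the labels have $q(\mathbb D_k^+)\le2cm/K$, and Lemma 1(b) gives
$$\Phi^*\ge\frac14\min\Big\{1,\sqrt{\frac{vK}{2cm}}\Big\}\ge\frac B{6\sqrt\chi}.\tag{10}$$
Theorem 1, whose proof does not use this appendix, lets us replace $\Phi^*$ by $\mathrm{OPT}$. $\square$

## C Proof of Theorem 3

We run $\mathcal A$ on random dummy inputs and identify the few inputs that its state exposes. We then show that a random backbone hides the features of all the others. Set
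$$N=2^L,\quad\ell=\lceil\log_2(n^2/\delta)\rceil,\quad d=D-\ell,\quad a=\log_2(8nN/\delta^2),\quad\varepsilon=\frac\delta{8n},\quad m'=\Big\lfloor\frac b{D-\Gamma}\Big\rfloor.$$
Since $2\ell+a+2\log_2(1/\varepsilon)\le\Gamma$, we have
$$(m'+1)(d-a-\ell)\ge b+2\log_2(1/\varepsilon).\tag{11}$$

The dummy inputs are $(\tau_i,U_i)$, with independent uniform tags $\tau_i\in\{0,1\}^\ell$ and strings $U_i\in\{0,1\}^d$. The tags are distinct except with probability $\delta/2$. Condition on the tags and on the coins of $\mathcal A$. Until Section C.4, all probabilities refer to $U$.

### C.1 The Exposed Sets

Put $S^0=\emptyset$. Given $S^{t-1}$, let $I=S^{t-1}\cup\mathcal T^t$. For each value of $(M^t,S^{t-1})$, let $\pi$ be the conditional law of $U_I$. We partition its support $E_1$ into cells.

While $E_j$ is nonempty, choose a largest set $J_j\subseteq I$ for which some value $\alpha_j$ satisfies
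$$\pi(U_{J_j}=\alpha_j\mid E_j)\ge2^{-a|J_j|}.$$
The empty set always qualifies. Put $C_j=E_j\cap\{U_{J_j}=\alpha_j\}$ and $E_{j+1}=E_j\setminus C_j$. By maximality,
$$\pi(U_J=\alpha\mid C_j)\le2^{-a|J|}\qquad\text{for all }J\subseteq I\setminus J_j\text{ and all }\alpha.\tag{12}$$

If $U_I\in C_j$, define $S^t=J_j$. This construction uses only the labels of the first $t$ tasks. Let
$$W^t=(M^t,S^{t-1},S^t,U_{S^t}).$$
The pairs $(J_j,\alpha_j)$ are distinct, so conditioning on $W^t$ is the same as conditioning on $(M^t,S^{t-1})$ and the cell. Also, $W^t$ is a function of $W^{t-1}$ and $U_{\mathcal T^t}$.

### C.2 Evicted Examples Stay Unpredictable

**Lemma 4.** *Given $W^t$, for every set $J$ of examples that have arrived and lie outside $S^t$, and every $\alpha$,*
$$\Pr[U_J=\alpha\mid W^t]\le2^{-a|J|}.$$

*Proof.* We use induction on $t$. Fix a value $w$ of $W^t$, which fixes $I$. Split $J$ into $J'=J\cap I$ and $J''=J\setminus I$. By (12), the event $U_{J'}=\alpha_{J'}$ has conditional probability at most $2^{-a|J'|}$.

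The event $\{W^t=w,\ U_{J'}=\alpha_{J'}\}$ is determined by $(W^{t-1},U_{\mathcal T^t})$. On this event, $J''$ consists of earlier examples outside $S^{t-1}$. Moreover, $U_{\mathcal T^t}$ is independent of $(W^{t-1},U_{J''})$. By induction, the conditional probability of $U_{J''}=\alpha_{J''}$ given this event is at most $2^{-a|J''|}$. Multiply the two bounds. $\square$

### C.3 The Exposed Sets Are Small

Call a cell $C_j$ *light* if $\pi(E_j)<\varepsilon$. All light cells lie in the first such $E_j$, so their total mass is below $\varepsilon$.

Any other cell with $|J_j|=h$ has mass at least $\varepsilon2^{-ah}$. So there are at most $2^{ah}/\varepsilon$ of them for each value of $(M^t,S^{t-1})$. Each is contained in an event $\{U_{J_j}=\alpha_j\}$ whose *unconditional* probability is $2^{-dh}$.

At most $2^b(n+1)^{m'}\le2^{b+\ell m'}$ values of $(M^t,S^{t-1})$ have $|S^{t-1}|\le m'$. By (11),
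$$\Pr\big[|S^{t-1}|\le m'<|S^t|\big]\le\varepsilon+\frac{2^{b+\ell m'}}\varepsilon\sum_{h>m'}2^{-(d-a)h}\le2\varepsilon.$$
Thus all the sets $S^t$ have size at most $m'$, except with probability $2n\varepsilon=\delta/4$.

### C.4 The Replay Rule and the Environment

Call $g:\{0,1\}^d\to\mathcal Z$ *balanced* if all its fibers have equal size. Let $\mu$ be the uniform law on balanced functions.

**The rule.** $\mathcal R$ draws the dummy inputs as private coins, computes the sets $S^t$, and stores the true inputs indexed by $S^t$. If a set exceeds size $m'$ or two tags collide, it empties its buffer for good.

On a query, it computes $z_i=\phi(x_i)$ for $i\in S^t$. It draws independent functions $g_\tau\sim\mu$, one for each possible tag, conditioned on $g_{\tau_i}(U_i)=z_i$ for $i\in S^t$. It returns the answer of $\mathcal A$ in state $M^t$ to the backbone $(\tau,u)\mapsto g_\tau(u)$.

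**The environment.** Draw independent $g_\tau\sim\mu$, and put $\phi(\tau,u)=g_\tau(u)$. To sample from $P_i$, draw a uniform tag $\tau_i$ and $z_i\sim Q_i$, and then draw $U_i$ uniformly from $g_{\tau_i}^{-1}(z_i)$. Property 1 is immediate.

**Comparison.** Given distinct tags, balancedness implies that in this environment $U$ is uniform and independent of $z$. Given $(U,z)$, the functions are independent, and $g_{\tau_i}$ has density $N[\![g(U_i)=z_i]\!]$ with respect to $\mu$. So $(z,W^t)$ has the same law here as in the run of $\mathcal R$.

Condition on $(z,W^t)$, and let $O$ be the set of examples that have arrived and lie outside $S^t$. The two backbones differ in law only in the functions $(g_{\tau_i})_{i\in O}$, which are independent of the rest. For $\mathcal R$, these have law $\mu^{O}$. In the environment, they have density
$$\Lambda(g)=\mathbb E\Big[\prod_{i\in O}N[\![g_{\tau_i}(U_i)=z_i]\!]\ \Big|\ W^t\Big]$$
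with respect to $\mu^O$.

For $u\ne u'$ we have $\mu(g(u)=g(u')=z)\le N^{-2}$. Let $U'$ be a conditionally independent copy of $U$. Expanding the product and applying Lemma 4 gives
$$\mathbb E_{\mu^O}\Lambda^2\le\mathbb E\Big[\prod_{i\in O}\big(1+N[\![U_i=U_i']\!]\big)\ \Big|\ W^t\Big]\le\sum_{J\subseteq O}(N2^{-a})^{|J|}\le e^{\delta^2/8}\le1+\frac{\delta^2}4.$$
The two backbones are therefore within total variation distance $\delta/4$. Adding the failure probabilities $\delta/2$ and $\delta/4$ proves property 2. $\square$

## D Proofs of Theorems 1 and 4

In both lower bounds we apply Theorem 3 with $\delta=1/(100n)$ and $L=K\lceil\log_2(2v+1)\rceil$. We take $\mathcal Z$ to contain $\{0,\pm e_1,\dots,\pm e_v\}^K$. Assumption 1 gives $\Gamma\le D/2$, so a learner $\mathcal A$ with $mD$ bits yields a rule $\mathcal R$ with at most $2m$ slots.

The regret $\mathrm{reg}_k$ lies in $[0,1]$ and depends only on the heads and the feature laws. So its expectations under $\mathcal A$ and $\mathcal R$ differ by at most $\delta$.

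### D.1 Proof of Theorem 1

For the upper bound, apply Lemma 2 to $q/2$, where $q$ attains $\Phi^*$, and use Lemma 1(a).

For the lower bound, let $p$ be the inclusion probabilities of $\mathcal R$. Then $p/2$ is affordable. For each label, take the group $A$ with the larger resolution and a maximizer $\beta$ in (4). Generate the features of Lemma 3 independently for the different labels. In the resulting random environment, Lemmas 3 and 1(b) show that $\mathcal A$ satisfies, for every $k$,
$$\mathbb E\,\mathrm{reg}_k\ge\frac{\rho_A(p)}{12}-\delta\ge\frac1{14}\max\big\{\rho_{\mathbb D_k^+}(p),\rho_{\mathbb D_k^-}(p)\big\}.\tag{13}$$
Some realization of the environment therefore has Macro-AUC regret at least
$$\frac{\Phi(p)}{14}\ge\frac{\Phi(p/2)}{14\sqrt2}\ge\frac{\Phi^*}{20}.\qquad\square$$

### D.2 Proof of Theorem 4

The first task treats all labels alike. The second makes most of them cheap to serve, so that the memory should have been spent on the rest. For later use, we allow any $\eta\in[1/\chi,1/2]$.

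Let $H=\min\{K,\lfloor m/v\rfloor\}$. Since $8\le\chi\le\min\{K,m/v\}$, we have
$$H\ge\max\{8,\chi/2\},\qquad cH/K\ge\chi/2,\qquad B/\sqrt2\le\sqrt{vH/m}\le B.$$
Split the labels into $H$ *bundles* of nearly equal size. Each has between $K/(2H)$ and $2K/H$ labels. Put $h=\lfloor cH/(2K)\rfloor\ge\chi/8$. Any $h$ bundles together contain at most $c$ labels.

**Task 1.** For each bundle, present $m$ examples that are positive on exactly that bundle.

After this task, the expected numbers of examples that $\mathcal R$ stores from the bundles sum to at most $2m$. Let $J$ consist of the $\lceil\eta H\rceil$ bundles with the smallest expected numbers. Each of these numbers is at most $4m/H$. Also $|J|\le2\eta H$ and $|J|<H$, so the bundles of $J$ contain between $\eta K/2$ and $4\eta K$ labels.

**Task 2.** Split the bundles outside $J$ into $F$ blocks of at most $h$ bundles each, where $1\le F\le\lceil H/h\rceil\le16H/\chi$. For each block, present $200m^2$ examples that are positive on exactly that block. The whole stream has length at most $201Km^2$.

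**The continual learner.** Let all labels use the same feature map. Give the examples of each bundle in $J$ the features of Lemma 3, with $\beta_i=B/3$ and an independent $\theta$ for each bundle. Give all other examples the feature $0$. The feature law of an example then depends only on its label vector.

Fix a label $k$ in a bundle of $J$. It receives no positives in task 2, and evicted examples do not return. So the final inclusion probabilities satisfy $p(\mathbb D_k^+)\le4m/H$. The vector $\beta$ is feasible, because $(4m/H)B^2/9\le8v/9$.

If all negatives had feature $0$, Lemma 3 would give regret at least $B/36$. The negatives with a nonzero feature form a fraction at most $Hm/(200m^2)\le B/200$. They change the regret by at most $B/100$. Hence $\mathcal A$ has
$$\mathbb E\,\mathrm{reg}_k\ge\frac B{36}-\frac B{100}-\delta\ge\frac B{60}.$$
At least $\eta K/2$ labels satisfy this bound, so $\mathrm{Reg}(\mathcal A,\mathbf Y)\ge\eta B/120$.

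**The offline learner.** Spread mass $m/3$ uniformly over each of three sets: task 1, task 2, and the examples of the bundles in $J$. Each set has at least $m$ elements, so the sum $q$ of the three vectors is affordable. We apply Lemma 1(c) in three cases.

- If $k$ lies in a bundle of $J$, then $\rho_{\mathbb D_k^+}(q)\le\sqrt{3v|J|/m}\le\sqrt{6\eta}\,B$.
- For any other $k$, discard its $m$ positives from task 1. This gives $\rho_{\mathbb D_k^+}(q)\le1/m+\sqrt{3vF/m}\lesssim B/\sqrt\chi$.
- A negative group $A$ contains either none or at least half of each task. So $\sum_{i\in A}1/q_i\le6|A|^2/m$, and $\rho_A(q)\le\sqrt{6v/m}\lesssim B/\sqrt\chi$.

The first case covers at most $4\eta K$ labels. By Theorem 1,
$$\mathrm{OPT}(\mathbf Y)\lesssim\Phi(q)\lesssim\big(\eta^{3/2}+\chi^{-1/2}\big)B.$$
For $\eta\ge\chi^{-1/3}$, this is $O(\eta^{3/2}B)$. $\square$

## E Proof of Theorem 5

Each group now lies within one task. Let $F_j(b)$ be the minimum of $\sum\rho_A(p)$, summed over the groups of task $j$, among vectors $p\in[0,1]^{\mathcal T^j}$ of mass at most $b$.

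The function $F_j$ is positive, bounded and nonincreasing. By Lemma 1(a), $F_j(b/\lambda)\le\sqrt\lambda\,F_j(b)$ for $\lambda\ge1$, so it is continuous on $(0,\infty)$. Thus $b/F_j(b)$ increases continuously from $0$ to $\infty$.

After task $t$, choose the unique budgets $b_1,\dots,b_t$ that sum to $m/4$ and have a common ratio $b_j/F_j(b_j)$. When a task is added, the common ratio falls, and so does every old budget.

For each integer $l$, fix a minimizer for $F_j(2^l)$. On task $j$, let $p$ be the coordinatewise supremum of the minimizers with $2^l\le b_j$. These probabilities never increase, and their total mass is at most $2\sum_jb_j=m/2$. The resolutions of task $j$ sum to at most $F_j(b_j/2)\le\sqrt2F_j(b_j)$.

Let $b_j^*$ be the mass that an optimal affordable vector puts on task $j$. The tasks with $b_j^*>8b_j$ hold at most $m/8$ of our budget, which is half of it. Because the ratio is common, they contribute at most half of $\sum_jF_j(b_j)$. Every other task has $F_j(b_j)\le\sqrt8F_j(b_j^*)$. Therefore
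$$\Phi(p)\le\sqrt2\cdot2\cdot\sqrt8\,\Phi^*=8\Phi^*.$$
Lemma 2 and Theorem 1 complete the proof. $\square$

## F Proofs for the Remark

**Ratio-preserving rules.** Fix a backbone that maps a subset of $\mathcal X$ bijectively onto $\{0,\pm e_1,\dots,\pm e_v\}^K$, and support all the $P_i$ on that subset. An input then carries the same information as its features. Apply Lemma 3 independently to the minority group of each label, with $\beta$ constant. Since $p(A)\lesssim m\tau_k$, this gives the bound in (3).

**Power means.** Let $\|\cdot\|_r$ denote the $r$-th power mean, and define the regret as the supremum over environments of $\|(\mathbb E\,\mathrm{reg}_k)_k\|_r$. Lemma 2 and (13) hold label by label, and $\|\cdot\|_r$ is convex. So the offline optimum is, up to constants, the minimum of $\|\rho(q)\|_r$ over affordable $q$. By (10), this minimum is at least $B/(6\sqrt\chi)$.

Put $\gamma=2/(r+2)$. If $\lambda_A>4$, then (9) gives $\rho_A(p)\le(\lambda_A\rho_A(q))^\gamma(16B)^{1-\gamma}$. Since $\gamma r/2+\gamma=1$, Hölder's inequality and (5) give
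$$\|\rho(p)\|_r\le4\|\rho(q)\|_r+16\,\|\rho(q)\|_r^\gamma B^{1-\gamma}\lesssim\chi^{r/(2r+4)}\|\rho(q)\|_r.$$
For $r=\infty$, the same bound follows directly from (9).

Conversely, on the stream of Section D.2 the continual regret is $\gtrsim\eta^{1/r}B$, and the offline regret is $\lesssim(\eta^{1/r+1/2}+\chi^{-1/2})B$. Taking $\eta=\chi^{-r/(r+2)}$ gives the matching ratio.

**Proposition 1 (Backbones trained on the buffer).** *Let $\Psi$ be a fixed finite family of backbones, and put $a_i=\frac1{2K}\sum_{A\ni i}|A|^{-1}$. Compute $p$ and $\omega$ as PFR does with budget $m/2$. Store example $i$ with probability $p_i'=\max\{p_i,\min\{1,ma_i/4\}\}$, and use the weights $\omega'_{Ai}=\omega_{Ai}p_i/p_i'$. Even if $\phi\in\Psi$ is chosen after the buffer is seen, the expected Macro-AUC regret is*
$$\lesssim\Phi(p)+\Big(\Big(\frac1m+\sum_ia_i^2\Big)\ln|\Psi|\Big)^{1/2}.$$

*Proof.* The $a_i$ never increase and sum to at most 1. So $p'$ is monotone and has mass at most $m/2$. The bias in Lemma 2 is unchanged, and the variance bound only improves. By (7) and symmetrization, it remains to bound $\mathbb E\max_{\phi\in\Psi}G_\phi$, where
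$$G_\phi=\frac1{2K}\sum_A\frac1{|A|}\sup_H\Big|\sum_{i\in A}\sigma_i\xi_i\omega'_{Ai}[\![x_i\in H]\!]\Big|.$$
Condition on the inputs and on $\xi$. Inequality (6) bounds $\mathbb E_\sigma G_\phi$ by a quantity that does not depend on $\phi$ and has expectation $O(\Phi(p))$.

Since $\omega'_{Ai}\le1/p_i'$, flipping $\sigma_i$ changes $G_\phi$ by at most $2\xi_ia_i/p_i'$. By the bounded differences inequality, taking the maximum over $\Psi$ adds at most
$$\Big(2\ln|\Psi|\sum_i\xi_ia_i^2/p_i'^2\Big)^{1/2}.$$
Jensen's inequality and the bound $\sum_ia_i^2/p_i'\le4/m+\sum_ia_i^2$ finish the proof. $\square$
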